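# Forecasting with Two-Dimensional Association Rules of Small Support: A Low-Degree Lower Bound That Nearly Matches Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how many records are needed to target future customers nearly as well as the best two-dimensional association rule. Suppose that two categorical attributes have $n$ values each, and that a fraction $\mu$ of the customers may be targeted. Exhaustive search needs $O(n/\mu)$ records, whereas the polynomial-time method based on semidefinite programming is guaranteed to work with $O(n/\mu^2)$. We prove that forecasters which are low-degree polynomials in the observed responses need the larger amount in the worst case, up to a power of $\log(1/\mu)$. For every sufficiently small constant $\mu$, this holds up to degree $n^{\Omega(1)}$, even when some rule has confidence one. We also consider estimating a bounded rank-one matrix from binary observations on an arbitrary set of $m$ cells. In the corresponding range of parameters, low-degree polynomials cannot improve the mean squared error $\sqrt{n/m}$ by more than logarithmic factors, although exhaustive search attains $O(n/m)$ on the same instances. The lower bounds use no unproved assumption, but they do not cover all polynomial-time algorithms.

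## 1 Introduction

Association rules are often used to select customers for direct mail. Fujisawa, Hamuro, Katoh, Tokuyama and Yada [10] studied rules of the form $U\times V$, where $U$ and $V$ are sets of values of two categorical attributes. They proved that maximizing the number of positive records under a bound on the support is NP-hard, and they proposed a semidefinite programming (SDP) relaxation. Their purpose was to find the customers who will respond in the future, and the forecasting ability of such rules is among the questions they left open.

For this purpose NP-hardness is not in itself an obstacle, since a mailing list need not be a rule. Let each attribute have $n$ values, and let $\mu$ be the fraction of customers who may be mailed. By the work of Srebro and Shraibman [21], an SDP solution can be used without rounding, and $O(n/\mu^2)$ records make it nearly as good as the best rule on future customers. Hazan, Kale and Shalev-Shwartz [11] obtained online results of the same kind. Exhaustive search, on the other hand, needs only $O(n/\mu)$ records. The two bounds have the same dependence on $n$, but $\mu$ is small in direct mail. This raises the following question: can the extra factor $1/\mu$ be removed efficiently?

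We answer it negatively for low-degree polynomials. We construct databases in which about half of the customers respond, and some rule of support at least $\mu$ has confidence one. Nevertheless, given $n/(\mu^2\log^{O(1)}(1/\mu))$ records, no low-degree polynomial in the responses gives a useful forecast (Theorem 1). The coefficients of the polynomial may depend on all the attribute values in an arbitrary way. The degree may be $n^{\Omega(1)}$ when $\mu$ is a small constant. With $n/\mu^{2-\varepsilon}$ records, it may exceed every power of $\log n$ as long as $\mu\ge n^{-o(1/\log\log n)}$.

The construction also applies to matrix estimation. Under nearly uniform product sampling, convex programs estimate a bounded rank-one matrix from $m$ noisy entries with mean squared error about $n/m$ [17]. For general sampling, max-norm methods give $\sqrt{n/m}$ [5, 9, 21]. Theorem 2 shows that low-degree estimators cannot substantially improve this slower rate in the worst case, whether or not their output has rank one.

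Low-degree polynomials include power iteration and counts of signed subgraphs. They are a standard source of evidence for computational hardness in statistics [13, 18, 20]. Such evidence is not a proof of hardness for all efficient algorithms, and it can fail [4].

Shalev-Shwartz, Shamir and Tromer [19] asked for natural problems in which efficient learning needs more data. Daniely, Linial and Shalev-Shwartz [8] gave a conditional example whose inputs have three nonzero coordinates, and showed that their gap essentially disappears with two. Conditional gaps for sparse linear regression were proved for sparse outputs in [22] and for arbitrary outputs in [3]. Planted submatrices in uniformly sampled tables have also been studied [14, 18]. However, spectral methods find a planted square of support $\mu$ from about $n/\mu$ records, so those instances do not explain the extra factor. We know of no earlier lower bound that does.

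Our proof makes the two attributes strongly dependent, so that the table has exponentially many rectangles with large sides and small support. These are opposite Hamming balls, the extremal example for reverse hypercontractivity [16]. We hide one of them by random signs, as in the censored block model [1]. The responses then reveal it only through cycles, which we count in the manner of [13]. Finally, we use high girth to show that low-degree monomials remain almost orthonormal under the planted distribution. Almost orthonormal bases were used for other planted problems in [6].

## 2 Problem Formulation

Both attributes have domain $[n]=\{1,\dots,n\}$, where $n\ge2$. A pair $(i,j)$ is called a *cell*. We regard a set of cells as a bipartite graph on the rows and columns. A *database* is a probability distribution on records $(i,j,Y)$, where $Y\in\{-1,1\}$ is the response.

A *policy* is a function $f:[n]^2\to[0,1]$ giving the probability of mailing a customer in each cell. Its *support* and *hit* are
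$$s(f)=\mathbb E f(i,j),\qquad h(f)=\mathbb E\big[f(i,j)\mathbf 1\{Y=1\}\big],$$
and its *confidence* is $h(f)/s(f)$. A *rule* is the indicator of a set $U\times V$. Let $\mathcal F_1$ consist of the policies $c\mathbf 1_{U\times V}$ with $0\le c\le1$. We consider the problem
$$P:\quad\text{maximize } h(f)\quad\text{subject to } f\in\mathcal F_1,\ s(f)\le\mu. \tag{1}$$
With $c=1$ this is the problem of [10]. The optimum OPT is at most $\mu$, with equality if some rule has confidence one and support at least $\mu$.

A *forecaster* receives $m$ independent training records and the cell of one further independent record, the test record. It outputs a real score $f$ for the test response $Y$. It has *degree $D$* if, for every fixed choice of the $m+1$ cells, $f$ is a polynomial of degree at most $D$ in the training responses.

As in [18], we measure a score by its *correlation* $\mathbb E[fY]/\sqrt{\mathbb Ef^2}$. A policy satisfies $\mathbb E[fY]=2h(f)-s(f)$ and $\mathbb Ef^2\le s(f)$. Thus a policy with support at most $\mu$ and hit at least $3\mu/4$ has correlation at least $\sqrt\mu/2$. A policy with support $\mu$ and correlation at most $\mu$ has confidence at most $(1+\sqrt\mu)/2$.

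Let $C$ be a sufficiently large absolute constant, and put $L=\ln(1/\mu)$. Our lower bounds assume that $D$ is a positive integer and
$$0<\mu\le\frac1{30},\qquad \frac{C\ln L}{L}\le\varepsilon\le1,\qquad n\ge(2D)^{CL/\varepsilon^3}. \tag{2}$$

**Theorem 1.** *Assume (2). There are a set $G$ of cells and a random vector $\sigma\in\{-1,1\}^G$ such that the uniform distribution on the records $(e,\sigma_e)$, $e\in G$, has the following properties.*

*(a) With probability at least $1-\mu$, the fraction of positive records is within $\mu$ of $1/2$, and some rule has confidence one and support at least $\mu$.*

*(b) Every forecaster of degree $D$ that uses $m\le n\mu^{-2+\varepsilon}$ records satisfies*
$$|\mathbb E[fY]|\le\mu\sqrt{\mathbb Ef^2}.$$
*The expectations are over $\sigma$, the training records and the test record.*

In the second theorem, every cell of a fixed set is observed exactly once. We write $\mathbb E_0$ for expectation under independent fair responses.

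**Theorem 2.** *Assume (2). There are a set $G$ of $m\ge n\mu^{-2+\varepsilon}$ cells and a random matrix $W=xy^T$, with $x,y\in\{-1,0,1\}^n$, having the following properties. Given $W$, let the responses $\sigma_e\in\{-1,1\}$, $e\in G$, be independent with means $W_e$.*

*(a) With probability at least $1-\mu$, some rule contains at least $\mu m$ cells of $G$, all of them positive.*

*(b) Every polynomial $f$ of degree at most $D$ satisfies $|\mathbb Ef(\sigma)-\mathbb E_0f|\le\mu\sqrt{\mathbb E_0f^2}$.*

*(c) All polynomials $f_e$, $e\in G$, of degree at most $D$ satisfy*
$$\frac1m\sum_{e\in G}\mathbb E\big(f_e(\sigma)-W_e\big)^2\ge\mu .$$

For $\varepsilon=C\ln L/L$, the quantity $n\mu^{-2+\varepsilon}$ equals $n/(\mu^2L^C)$. The error in Theorem 2(c) is then at least $\sqrt{n/m}\,/\ln^{C/2}(m/n)$.

## 3 Approximation Algorithms

We first give the upper bounds with which the theorems should be compared. The arguments of this section are standard.

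Let $\hat s$ and $\hat h$ denote the support and hit on the training records. Let $\mathcal F_2\supseteq\mathcal F_1$ consist of the policies $f(i,j)=\langle x_i,y_j\rangle\in[0,1]$, where $x_i$ and $y_j$ are vectors of length at most one. Fix $0<\gamma\le1$ and put $\delta=\gamma/8$.

**Algorithm 1:** Maximize $\hat h(f)$ over $f\in\mathcal F_1$ subject to $\hat s(f)\le(1+\delta)\mu$, by exhaustive search. Output $f/(1+3\delta)$.

**Algorithm 2:** Do the same over $\mathcal F_2$. This is an SDP, which we solve in polynomial time to additive error $\delta\mu$.

**Lemma 1.** *On every database, Algorithm 1 with $O(n/(\gamma^2\mu))$ records and Algorithm 2 with $O(n/(\gamma^2\mu^2))$ records each output, with probability at least $1-e^{-n}$, a policy of support at most $\mu$ and hit at least $\mathrm{OPT}-\gamma\mu$.*

*Proof.* We claim that, with this probability, every $f$ in the class satisfies
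$$|\hat s(f)-s(f)|,\ |\hat h(f)-h(f)|\le\delta\max\{\mu,s(f)\}.$$
For $\mathcal F_1$, apply the Chernoff bound to the at most $4^n$ rules. Multiplication by $c\le1$ preserves the inequalities. For $\mathcal F_2$, Grothendieck's inequality [2, 21] writes each member as twice a convex combination of the matrices $\xi\eta^T$ with $\xi,\eta\in\{-1,1\}^n$. By Hoeffding's inequality, the deviations for all these matrices are at most $\delta\mu/2$.

The optimal solution of $P$ is therefore feasible for the algorithm. The computed $f$ satisfies $s(f)\le\mu(1+\delta)/(1-\delta)\le(1+3\delta)\mu$ and $h(f)\ge\mathrm{OPT}-4\delta\mu$. The final division loses at most $3\delta\mu$. ∎

In the setting of Theorem 2, a least squares estimate $\hat W$ over any class containing $W$ satisfies
$$\|\hat W-W\|^2\le2\langle\sigma-W,\hat W-W\rangle,$$
where the sums run over $G$. For the at most $9^n$ matrices $xy^T$ with ternary factors, Hoeffding's inequality bounds the right side by $O(\sqrt n)\|\hat W-W\|$ with probability $1-e^{-n}$. For the matrices of inner products of vectors of length at most one, the argument of Lemma 1 bounds it by $O(\sqrt{nm})$. Hence the mean squared error is $O(n/m)$ for exhaustive search and $O(\sqrt{n/m})$ for the SDP.

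The next lemma shows that low-degree polynomials do detect a rule slightly above the threshold of Theorem 2(b).

**Lemma 2.** *Let $G$ be any set of $m\ge Cn\mu^{-2}\ln n$ cells. There is a nonnegative polynomial $f$ of degree $O(\log n)$ with $\mathbb E_0f^2\le1$, such that $f\ge n$ whenever some rule contains at least $\mu m$ cells of $G$, all of them positive.*

*Proof.* Give each of the $2n$ vertices the weight $b_v=\deg v+m/n$. The weights sum to $4m$. Let $Z=\sum_e\sigma_eZ_e$ be the symmetric matrix with entry $\sigma_e/\sqrt{b_ub_v}$ for each edge $e=uv$. If $U\times V$ is a rule as above, the vector with entries $\sqrt{b_v}$ on $U\cup V$ and zero elsewhere shows that $\|Z\|\ge\mu/2$.

The matrix $\sum_eZ_e^2$ is diagonal with entries at most $n/m$. The matrix Khintchine inequality [15] gives
$$\mathbb E_0\operatorname{tr}Z^{2j}\le(2j)^j\operatorname{tr}\Big(\sum_eZ_e^2\Big)^j\le2n(2jn/m)^j.$$
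Take $\ell=\lceil\ln n\rceil$ and $f=\operatorname{tr}Z^{2\ell}/\big(2n(4\ell n/m)^\ell\big)$. Since $(\operatorname{tr}Z^{2\ell})^2\le2n\operatorname{tr}Z^{4\ell}$, we have $\mathbb E_0f^2\le1$. If $\|Z\|\ge\mu/2$, then $f\ge(\mu^2m/(16\ell n))^\ell/(2n)\ge n$. ∎

## 4 Hard Problem Instances

Assume (2) from now on. Put
$$w=\lceil4/\sqrt\varepsilon\,\rceil,\qquad p=w^{-2},\qquad \Lambda=\lfloor(1-2p)L\rfloor,\qquad k=4\Lambda/p^2,\qquad\theta=2w\Lambda,$$
$$r=2D,\qquad t=\lceil2p^{-3}\ln r\rceil,\qquad d=\mu^{-2+\varepsilon},\qquad\beta=\mu^{2-12p}.$$
Then $\varepsilon/25\le p\le\varepsilon/16$. By (2), we have $L\ge C$ and $pL\ge(C/25)\ln L$. In particular $p\ge1/L$ and $k\le4L^3$. For large $C$ it follows that
$$\mu^{-p}\ge32(k+1)^4,\qquad r^{k/(2t)}\le\mu^{-p},\qquad t\ge15\log_2r. \tag{3}$$

Every attribute value will have a *type* in $[r]^k$. To draw a pair $(u,v)$ of types, choose $u$ uniformly. Then obtain $v$ by replacing each coordinate, independently with probability $p$, by a fresh uniform symbol. Let $T$ be the transition matrix from $u$ to $v$. It is symmetric and stochastic, so $\|T\|=1$.

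A *secret* is a tuple $z=(z_1,\dots,z_k)$ of functions $z_l:[r]\to\{-1,1\}$, each of sum zero. Let $g_z(u)=\sum_lz_l(u_l)$. We call $(u,v)$ *active for $z$* if $g_z(u)\ge\theta$ and $g_z(v)\le-\theta$. Let $T_{z,z'}$ be obtained from $T$ by keeping the entries that are active for both $z$ and $z'$, and setting the others to zero.

**Lemma 3.** *(a) For every $z$, a random pair of types is active with probability at least $32\mu$.*

*(b) For independent uniform secrets $z,z'$ and $1\le\ell\le r$, we have $\mathbb E\|T_{z,z'}\|^\ell\le\beta^\ell$.*

*Proof.* (a) The $k$ sign pairs $(z_l(u_l),z_l(v_l))$ are independent. The patterns $(+,-)$ and $(-,+)$ each have probability $p/4$, and hence expected count $w^2\Lambda$. The other two patterns each have expected count $k/2-w^2\Lambda$.

Consider the event that the first two counts are $w^2\Lambda+w\Lambda$ and $w^2\Lambda-w\Lambda$, while the other two equal their expectations. It implies $g_z(u)=\theta$ and $g_z(v)=-\theta$. An attainable empirical distribution on four symbols occurs with probability at least $(k+1)^{-4}e^{-kI}$, where $I$ is its relative entropy from the true distribution [7, Theorem 11.1.4]. With $x=1/w$,
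$$kI=w^2\Lambda\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]\le w^2\Lambda(x^2+x^4)=(1+p)\Lambda\le(1-p)L.$$
The claim follows from (3).

(b) Let $\lambda=1/(2w)$. Entry by entry,
$$0\le T_{z,z'}(u,v)\le e^{-4\lambda\theta}\,e^{\lambda(g_z+g_{z'})(u)}\,T(u,v)\,e^{-\lambda(g_z+g_{z'})(v)}.$$
The matrix on the right is $e^{-4\Lambda}M_1\otimes\dots\otimes M_k$, so $\|T_{z,z'}\|\le e^{-4\Lambda}\prod_l\|M_l\|$. Here $M_l=(1-p)\mathrm{Id}+p\,ab^T$, where $a,b\in\mathbb R^r$ are given by
$$a=r^{-1/2}e^{\lambda(z_l+z'_l)},\qquad b=r^{-1/2}e^{-\lambda(z_l+z'_l)}.$$

Let $\rho_l=\langle z_l,z'_l\rangle/r$. Since both functions have sum zero, $z_l+z'_l$ takes each of the values $\pm2$ on a fraction $(1+\rho_l)/4$ of the symbols. Thus $\langle a,b\rangle=1$ and $\|a\|^2=\|b\|^2=q$, where
$$q=1+\tfrac12(1+\rho_l)\big(\cosh(2/w)-1\big)\le1+(1+\rho_l)p(1+p)\le2.$$
For a unit vector $y$ we have $\langle a,y\rangle\langle b,y\rangle\le\|a+b\|^2/4=(q+1)/2$. Therefore
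$$\|M_ly\|^2\le(1-p)^2+p(1-p)(q+1)+p^2q^2=1+p(q-1)(1+pq).$$
With $\kappa=(1+p)(1+2p)$, this gives $\|M_l\|\le\exp(\kappa p^2(1+\rho_l)/2)$. Writing $\bar\rho$ for the average of the $\rho_l$, we obtain
$$\|T_{z,z'}\|\le\exp\big(-4\Lambda+2\kappa\Lambda(1+\bar\rho)\big).$$

Each $\rho_l$ is $2/r$ times a sum of $r/2$ signs drawn without replacement from a balanced population. By [12, Theorem 4], its moment generating function is at most that for independent signs, so $\mathbb Ee^{\tau\rho_l}\le e^{\tau^2/r}$. Hence $\mathbb Ee^{\tau\bar\rho}\le e^{\tau^2/(kr)}$. Taking $\tau=2\kappa\Lambda\ell$, and using $\ell\le r$ and $p\le1/16$, we get
$$\mathbb E\|T_{z,z'}\|^\ell\le\exp\big((-4+2\kappa+\kappa^2p^2)\Lambda\ell\big)\le e^{-(2-7p)\Lambda\ell}.$$
Finally, $e^{-(2-7p)\Lambda}\le e^2\mu^{2-11p}\le\beta$ by (3). ∎

We now assign the types. Let $n_0$ be the largest multiple of $r^k$ not exceeding $n$. Since $\ln(2r^k\mu^{-5(2t+1)})=O(L\varepsilon^{-3}\ln r)$, condition (2) gives
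$$n_0\ge n/2\ge r^k\mu^{-5(2t+1)}. \tag{4}$$
We use only $n_0$ rows and $n_0$ columns, divided equally among the types. The cells whose pair of types is active for $z$ form a rectangle $R_z=U_z\times V_z$.

The responses are generated as follows. Choose a uniform secret $z$, and independent fair signs $\xi_i$ and $\eta_j$ for the rows and columns. For $e=(i,j)\in R_z$, set $\sigma_e=\xi_i\eta_j$. Every other cell receives an independent fair sign.

For a set $K$ of cells, write $\sigma_K=\prod_{e\in K}\sigma_e$. Call $K$ *even* if all its vertex degrees are even. Given $z$, the expectation of $\sigma_K$ is one if $K$ is even and contained in $R_z$, and zero otherwise. Thus
$$c_K:=\mathbb E\sigma_K=\mathbf 1\{K\text{ is even}\}\Pr_z[K\subseteq R_z]. \tag{5}$$
We also write $a_e=\Pr_z[e\in R_z]$. Short cycles would reveal the secret, so we choose the occupied cells to avoid them.

**Lemma 4.** *For every integer $\Delta$ with $1/\mu\le\Delta\le\mu^{-5}$, there is a set $G$ of cells with no cycle of length at most $2t$, such that $n_0\Delta/2\le|G|\le n_0\Delta$ and*

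*(a) $|G\cap R_z|\ge8\mu n_0\Delta$ for every $z$;*

*(b) $\sum_{K\subseteq G,\ 0<|K|\le2D}(16d/\Delta)^{|K|}c_K^2\le\mu^3$;*

*(c) $\sum_{e\in G}a_e^2\le8\beta n_0\Delta$.*

*Proof.* Let $\pi$ be the distribution on cells obtained by drawing a pair of types, and then a uniform row and column of those types. Draw $N=n_0\Delta$ independent cells from $\pi$. Delete every draw lying on a cycle of length at most $2t$, where two equal cells count as a cycle of length two. Let $G$ be the remaining set.

Viewed as a matrix, $\pi$ has the nonzero singular values of $T$ divided by $n_0$. For even $\ell$, the probability that $\ell$ given draws form, in order, a closed walk starting at a row is therefore
$$\operatorname{tr}(\pi\pi^T)^{\ell/2}\le r^kn_0^{-\ell}.$$
In the same way, the probability that they form such a walk inside $R_z\cap R_{z'}$ is at most
$$r^k\big(\|T_{z,z'}\|/n_0\big)^\ell. \tag{6}$$

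Every deleted draw is the first step of a closed walk of at most $2t$ distinct draws. By (4), the expected number of deletions is at most $\sum_{\ell\le2t}r^k\Delta^\ell\le n_0$. With probability at least $7/8$ there are at most $8n_0$ deletions, and then $|G|\ge N/2$.

By Lemma 3(a) and the Chernoff bound, a given $R_z$ receives fewer than $16\mu N$ draws with probability at most $e^{-4\mu N}\le e^{-4n_0}$. There are at most $2^{kr}\le2^{n_0}$ secrets. So with probability at least $7/8$ this happens for none of them. Since $8n_0\le8\mu N$, these two events imply (a).

For (b), equation (5) gives $c_K^2=\Pr_{z,z'}[K\subseteq R_z\cap R_{z'}]$ for even $K$. An even subset of $G$ of size $\ell$ is an edge-disjoint union of at most $\ell/(2t)$ cycles. There are at most $2^\ell$ possible sequences of cycle lengths, and at most $N^\ell$ ways to fill the cycles with distinct draws. For fixed $z,z'$, by (6) and (3), the expected number of such subsets inside $R_z\cap R_{z'}$ is at most
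$$2^\ell r^{k\ell/(2t)}\big(\Delta\|T_{z,z'}\|\big)^\ell\le\big(2\mu^{-p}\Delta\|T_{z,z'}\|\big)^\ell.$$
Lemma 3(b) applies because $\ell\le2D=r$. The sum in (b) thus has expectation at most $\sum_{\ell>2t}(32d\mu^{-p}\beta)^\ell$. We have
$$32d\mu^{-p}\beta=32\mu^{\varepsilon-13p}\le32\mu^{3p}\le\mu^{2p}\le\tfrac12.$$
Since $pt\ge2$, the expectation is at most $2\mu^8$. By Markov's inequality, (b) holds with probability at least $7/8$.

For (c), we have
$$\mathbb E_{e\sim\pi}a_e^2=\mathbb E_{z,z'}\,r^{-k}\mathbf 1^TT_{z,z'}\mathbf 1\le\mathbb E\|T_{z,z'}\|\le\beta.$$
So (c) also holds with probability at least $7/8$. All four events occur together with positive probability. ∎

## 5 Lower Bounds

Write a polynomial in the responses in multilinear form $f=\sum_H\hat f_H\sigma_H$, and put $\|f\|^2=\sum_H\hat f_H^2=\mathbb E_0f^2$. For a set $F$ of cells, define
$$\chi(F)=\sum_{K\subseteq F,\ 0<|K|\le2D}2^{|K|}c_K^2.$$
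Our forecasting and estimation bounds involve the second moment of $f$ under the planted responses. The next lemma compares it with $\|f\|^2$, without losing a factor that depends on $D$.

**Lemma 5.** *Suppose that $F$ has no cycle of length at most $2t$. Every polynomial $f$ of degree at most $D$ in $(\sigma_e)_{e\in F}$ satisfies*
$$\big|\mathbb Ef^2-\|f\|^2\big|\le2\sqrt{\chi(F)}\,\|f\|^2.$$

*Proof.* Call a path in $F$ *short* if it has between 1 and $t$ edges. The union of two short paths contains no cycle, so a short path is determined by its two end edges, which may coincide. We call it *anchored in $H$* if both end edges belong to $H$. At most $|H|^2$ short paths are anchored in $H$.

We have
$$\mathbb Ef^2-\|f\|^2=\sum_{H\ne H'}c_{H\triangle H'}\hat f_H\hat f_{H'}, \tag{7}$$
where $|H|,|H'|\le D$. Only pairs for which $K=H\triangle H'$ is even contribute. For each such pair, color every edge of $K$ according to whether it lies in $H$ or in $H'$, and decompose $K$ into cycles.

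List the edges of each cycle in order, and cut the list into segments as follows. Starting at the first unused edge, look at the next $t$ edges, including that one, or at all remaining edges if there are fewer. End the segment at the last of these that has the color of the first.

Each segment is a short path anchored in $H$ or in $H'$. The edges that were examined but not used all have the other color, so the next segment contains all of them. Two consecutive segments therefore advance by at least $t$ edges or finish the cycle. A cycle of length $\ell>2t$ yields at most $2\lceil\ell/t\rceil\le3\ell/t$ segments.

We have thus partitioned $K$ into a family $\mathcal A$ of short paths anchored in $H$ and a family $\mathcal B$ anchored in $H'$, with $|\mathcal A|+|\mathcal B|\le3|K|/t$. Write $E(\mathcal A)$ for the set of edges of a family, and put
$$J=H\triangle E(\mathcal A)=H'\triangle E(\mathcal B).$$
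The triple $(J,\mathcal A,\mathcal B)$ determines $(H,H')$.

Let $\omega=2D^2$. A given $K$ contains at most $4D^2$ short paths, so it has at most $(9D^2)^{3|K|/t}$ such partitions $(\mathcal A,\mathcal B)$. Since $18D^4\le r^5$, summing over all $K$ and their partitions and using (3) gives
$$\sum_{(\mathcal A,\mathcal B)}\omega^{|\mathcal A|+|\mathcal B|}c_K^2\le\sum_{K\subseteq F,\ 0<|K|\le2D}(18D^4)^{3|K|/t}c_K^2\le\chi(F). \tag{8}$$

For each $J$, let
$$Q_J=\sum_{\mathcal A}\omega^{-|\mathcal A|}\hat f_{J\triangle E(\mathcal A)}^{\,2},$$
where $\mathcal A$ ranges over the families of edge-disjoint short paths anchored in $J\triangle E(\mathcal A)$, including the empty family. By the Cauchy–Schwarz inequality and (8), the terms of (7) belonging to $J$ have total absolute value at most $\sqrt{\chi(F)}\,Q_J$. Finally,
$$\sum_JQ_J=\sum_H\hat f_H^2\sum_{\mathcal A\text{ anchored in }H}\omega^{-|\mathcal A|}\le(1+1/\omega)^{D^2}\|f\|^2\le2\|f\|^2.\qquad∎$$

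*Proof of Theorem 1.* Take $G$ from Lemma 4 with $\Delta=\lfloor\mu^{-5}\rfloor$, and use the responses of Section 4.

(a) No set of one or two cells is even. Given $z$, the responses are therefore fair and pairwise independent. By Chebyshev's inequality, at least a quarter of the cells of $G\cap R_z$ are positive, except with probability at most $4/|G\cap R_z|\le\mu/2$. These cells lie in the two rules
$$\{i\in U_z:\xi_i=b\}\times\{j\in V_z:\eta_j=b\},\qquad b\in\{-1,1\},$$
which contain only positive cells. By Lemma 4(a), one of them contains at least $\mu n_0\Delta\ge\mu|G|$ cells of $G$. Also, the overall positive fraction differs from $1/2$ by more than $\mu$ with probability at most $1/(4\mu^2|G|)\le\mu/2$.

(b) Let $F\subseteq G$ be the set of training and test cells, and let $e$ be the test cell. The cells are drawn independently of $\sigma$. Put $\nu=(m+1)/|G|$. Since $m\le nd\le2n_0d$, we have $\nu\le8d/\Delta\le16\mu^3$.

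A fixed $K\subseteq G$ is contained in $F$ with probability at most $\nu^{|K|}$. Lemma 4(b) therefore gives $\mathbb E\chi(F)\le\mu^3$. Define
$$\psi=16\chi(F)+\mathbf 1\{e\text{ is a training cell}\}.$$
Then $\mathbb E\psi\le16\mu^3+\nu\le32\mu^3\le\mu^2$.

Fix all the cells. The score is now a polynomial of degree at most $D$ in the responses of the distinct training cells. We claim that
$$\big(\mathbb E_\sigma[f\sigma_e]\big)^2\le\psi\,\mathbb E_\sigma f^2. \tag{9}$$
If $\psi\ge1$, this is the Cauchy–Schwarz inequality. Otherwise $e$ is not a training cell and $\chi(F)<1/16$, so Lemma 5 gives $\|f\|^2\le2\mathbb E_\sigma f^2$. For the monomials $H$ of $f$, the sets $H\cup\{e\}$ are distinct, nonempty and of size at most $2D$. Hence
$$\big(\mathbb E_\sigma[f\sigma_e]\big)^2=\Big(\sum_H\hat f_Hc_{H\cup\{e\}}\Big)^2\le\chi(F)\|f\|^2\le2\chi(F)\,\mathbb E_\sigma f^2,$$
which proves (9). Take square roots in (9), average over the cells, and apply the Cauchy–Schwarz inequality once more. This gives $|\mathbb E[fY]|\le\sqrt{\mathbb E\psi}\sqrt{\mathbb Ef^2}\le\mu\sqrt{\mathbb Ef^2}$. ∎

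*Proof of Theorem 2.* Take $G$ from Lemma 4 with $\Delta=\lceil4d\rceil$. Then $m=|G|\ge nd$. Since $16d/\Delta\ge2$, we also have $\chi(G)\le\mu^3$. Put $x_i=\xi_i\mathbf 1\{i\in U_z\}$ and $y_j=\eta_j\mathbf 1\{j\in V_z\}$, with zeros on the unused values. Given $W=xy^T$, the responses of Section 4 are independent with means $W_e$.

Part (a) is proved as in Theorem 1(a). For (b),
$$|\mathbb Ef-\mathbb E_0f|=\Big|\sum_{H\ne\emptyset}\hat f_Hc_H\Big|\le\sqrt{\chi(G)}\,\|f\|\le\mu\|f\|.$$

For (c), note that $W_e=\mathbf 1\{e\in R_z\}\sigma_e$. Conditioning on $z$ as in (5), we see that $\mathbb E[W_e\sigma_H]$ equals $a_e$ if $H=\{e\}$, and lies between $0$ and $c_{H\triangle\{e\}}$ otherwise. By the Cauchy–Schwarz inequality and Lemma 5,
$$\big(\mathbb E[f_eW_e]\big)^2\le\big(a_e^2+\mu^3\big)\|f_e\|^2\le2\big(a_e^2+\mu^3\big)\mathbb Ef_e^2.$$
Since $\mathbb EW_e^2=a_e$, completing the square gives
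$$\mathbb E(f_e-W_e)^2\ge a_e-2(a_e^2+\mu^3).$$
By Lemma 4(a) and (c), the average of the right side over $G$ is at least $8\mu-32\beta-2\mu^3$. This is at least $\mu$, because $\beta\le\mu^{5/4}$ and $L\ge C$. ∎

## 6 Conclusion

We have shown that, in the range (2), low-degree polynomials need nearly $n/\mu^2$ records to exploit a two-dimensional association rule of support $\mu$. Exhaustive search needs only $O(n/\mu)$. This is evidence that the amount of data used by semidefinite programming cannot be substantially reduced by efficient methods when the attributes may be dependent. The same conclusion applies to the rate $\sqrt{n/m}$ for estimating a rank-one matrix from binary observations.

The following questions remain open.

(1) Can the lower bound be extended to all polynomial-time algorithms under a standard complexity assumption? Our proof also does not cover thresholded polynomials or the sum-of-squares hierarchy.

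(2) What happens when $\mu=n^{-c}$ for a constant $c>0$? Condition (2) then allows at most constant degree.

(3) Our instances have one binary response per cell. Does the gap persist when repeated cells receive independent responses, or when the noise is Gaussian?
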